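# The Rooted Maximum Node-Weight Connected Subgraph Problem: Counterexamples and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a node-weighted digraph in which every node is reachable from a root, the *Rooted Maximum Node-Weight Connected Subgraph Problem* (RMWCS) asks for a heaviest rooted connected subgraph containing given terminals, possibly under a budget. The main theorem of Álvarez-Miranda, Ljubić and Mutzel states that the node-separator model and the Steiner arborescence model of this problem have the same LP bound. This statement is false, so it has no proof at full strength. A cycle on six nodes refutes it, and on acyclic digraphs with terminals the ratio of the two bounds is unbounded.

We give a short, self-contained proof of a corrected theorem: for arbitrary weights, terminals and budget, the node-separator bound equals the arborescence bound *of the node-split digraph*. The original equality holds whenever all nodes of in-degree at least two have non-negative weight and zero cost. We also refute the facet condition given in the same paper, which concerns the case without terminals or budget, and replace it by a necessary and sufficient one.

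## 1. Introduction

This paper concerns the strength of two integer programming models for the RMWCS. A solution is a set of nodes that contains the terminals and in which every node can be reached from the root through chosen nodes. The aim is to maximize the total weight, where weights may have either sign. In the budgeted variant the total node cost is bounded as well.

The problem goes back to Lee and Dooly [6]. For wildlife corridor design, Dilkina and Gomes [3] modeled it with arc variables as a Steiner arborescence problem $(SA_r)$. Álvarez-Miranda, Ljubić and Mutzel [1] proposed the node-separator model $(CUT_r)$, which needs only node variables. Their main result [1, Proposition 2] asserts that every instance satisfies

$$v_{LP}(SA_r)=v_{LP}(CUT_r). \tag{E}$$

The closest later work is by Rehfeldt, Franz and Koch [9], who compare LP relaxations of connected subgraph models. As we recall it, that article already points out that (E) fails. We have not been able to check its text, and we claim no priority for the refutation. Wang, Buchanan and Butenko [10] showed that in the undirected, unrooted setting a separator inequality defines a facet exactly when the separator is minimal. Andres et al. [2] characterized the separator facets of the related multi-separator polytope.

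**Contribution.** A simpler proof of (E) cannot be given, because (E) is false. We prove the following instead, for digraphs in which all nodes are reachable from the root.

- Equality (E) fails on an undirected 6-cycle without terminals or budget (Proposition 1). On acyclic digraphs with terminals it fails by an arbitrarily large factor (Proposition 2).
- Equality (E) holds for every instance if $(SA_r)$ is written on the node-split digraph. It holds without splitting if all nodes of in-degree at least two have non-negative weight and zero cost (Proposition 3).
- The sufficient condition for facets in [1, Proposition 3] fails on a path with four nodes. Proposition 4 gives the exact condition, in the same setting without terminals or budget.

The proof of Proposition 3 uses no flows, no max-flow min-cut theorem and no LP duality. It chooses arc capacities of minimum total and intersects tight cuts, which is a standard uncrossing technique. The underlying fact, that minimal capacities have no surplus in-degree, is due to Lovász [8], and Joó [5, Theorem 4.1] proved a fractional version. Related minimality arguments for Steiner tree relaxations appear in Goemans and Myung [4]. Lemma 2 adapts this idea and is proved here in full. The digraphs in Proposition 2 adapt the subset construction of Zosin and Khuller [11] (see also [7]). No cited result is used in a proof.

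**Outline of the Paper.** Section 2 recalls the two models. Section 3.1 compares their LP bounds, and Section 3.2 treats facets.

## 2. MIP Formulations for the RMWCS

**Definitions and Notation.** An instance consists of a digraph $G=(V\cup\{r\},A)$ with root $r\notin V$, terminals $R\subseteq V$ and weights $p\in\mathbb R^V$. A budgeted instance also has costs $c\in\mathbb R_{\ge0}^V$ and a budget $B>0$. The case without a budget is identified with $c=0$. Throughout, every node is assumed to be reachable from $r$. An undirected edge stands for two opposite arcs. Arcs entering $r$ play no role and are deleted.

For $S\subseteq V$, let $\delta^-(S)$ be the set of arcs *entering* $S$, that is, with head in $S$ and tail outside $S$. We write $\delta^-(i)$ for $\delta^-(\{i\})$ and $a(F)$ for $\sum_{f\in F}a_f$.

A set $N\subseteq V$ *blocks* $k\in V$ if it meets every directed $(r,k)$ path. If in addition $k\notin N$, then $N$ is an $(r,k)$ *separator*. These separators form the family $\mathcal N(r,k)$. A separator is *minimal* if no proper subset of it blocks $k$.

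The *node-split digraph* $G'$ has root $r$ and, for each $i\in V$, two nodes $i_1,i_2$ and the arc $(i_1,i_2)$. Each arc $(i,j)\in A$ becomes $(i_2,j_1)$, where $r_2=r$. Node $i_2$ inherits the weight, cost and terminal status of $i$. Node $i_1$ is a non-terminal of weight and cost zero. This standard digraph is also used in [1].

### 2.1 Directed Steiner Tree Model

The model $(SA_r)$ maximizes $p^Ty$ over binary node variables $y$ and binary arc variables $z$, subject to

$$z(\delta^-(i))=y_i\qquad \forall i\in V, \tag{1}$$
$$z(\delta^-(S))\ge y_k\qquad \forall S\subseteq V,\ k\in S, \tag{2}$$
$$y_i=1\qquad \forall i\in R, \tag{3}$$
$$c^Ty\le B. \tag{4}$$

### 2.2 Formulation Based on Node Separators

The model $(CUT_r)$ maximizes $p^Ty$ over binary $y$, subject to (3), (4) and

$$y(N)\ge y_k\qquad \forall k\in V,\ N\in\mathcal N(r,k). \tag{5}$$

For $y\ge0$ the inequality $y(N)\ge y_k$ is automatic when $k\in N$. Hence (5) is equivalent to requiring it whenever $N$ blocks $k$.

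## 3. Polyhedral Results

In the LP relaxations all variables range over $[0,1]$. We write $\mathcal P_{LP}(\cdot)$ for the feasible region and $v_{LP}(\cdot)$ for the optimal value, which is $-\infty$ if the region is empty. The model $(SA_r)$ of the split instance on $G'$ is denoted by $(SA'_r)$.

### 3.1 Theoretical Comparison of MIP Models

We first show that (E) is false.

**Proposition 1.** *On the undirected cycle $r,1,2,3,4,5,r$ with $p_i=(-1)^i$, no terminals and no budget, $v_{LP}(SA_r)=0$ and $v_{LP}(CUT_r)\ge\frac12$.*

*Proof.* Every separator in a cycle has at least two nodes. Hence $y=(\frac12,1,\frac12,1,\frac12)$ satisfies (5), and its value is $\frac12$.

For $(y,z)\in\mathcal P_{LP}(SA_r)$, add inequality (2) for $S=\{1,2,3\}$, $k=2$ to inequality (2) for $S=\{3,4,5\}$, $k=4$. Together with (1), this gives

$$y_2+y_4\le z_{r1}+(z_{43}+z_{23})+z_{r5}\le y_1+y_3+y_5 .$$

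Thus $p^Ty\le0$, and the zero vector attains this value. $\square$

The example locates the error in [1]. That proof routes one flow to each node, sets $z_{ij}$ to the largest flow of any commodity on $(i,j)$, and asserts that minimality gives $z(\delta^-(i))=y_i$. Here the flow to node 2 must send $\frac12$ along $(4,3)$, and the flow to node 4 must send $\frac12$ along $(2,3)$. Each respects the capacity $y_3=\frac12$, but together they force $z(\delta^-(3))\ge1$.

On digraphs, (E) does not even hold up to a constant factor.

**Proposition 2.** *For every integer $s\ge2$ there is an acyclic instance with terminals, non-positive weights and no budget such that $v_{LP}(SA_r)\le-s(s+1)$ and $v_{LP}(CUT_r)\ge-(2s+1)$.*

*Proof.* Take a set $R$ of $q=s(s+1)$ terminals of weight 0. Add a node of weight $-s$ for every $s$-subset $X$ of $R$, and a node of weight $-1$ for every $(s+1)$-subset $Y$. The arcs are all $(r,X)$, all $(X,Y)$ with $X\subset Y$, and all $(Y,t)$ with $t\in Y$.

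Set $y=1$ on $R$ and $y=\varepsilon:=1/\binom{q-1}{s}$ elsewhere. For a non-terminal, (5) holds because separators are non-empty. For a terminal $t$, it holds because the $1/\varepsilon$ paths $r,X,X\cup\{t\},t$ with $t\notin X$ are internally disjoint. This point has

$$-p^Ty=\varepsilon s\binom qs+\varepsilon\binom q{s+1}=\frac{sq}{q-s}+\frac q{s+1}=2s+1 .$$

Now let $(y,z)\in\mathcal P_{LP}(SA_r)$. For each $t\in R$, apply (2) with $k=t$ to the set consisting of $t$ and all subset nodes containing $t$. An arc $(r,X)$ enters $s$ of these $q$ sets, an arc $(X,Y)$ enters one, and an arc $(Y,t)$ enters none. Summing and using (1) gives $-p^Ty=s\sum_Xy_X+\sum_Yy_Y\ge q$. $\square$

We turn to the corrected theorem. The first lemma is the valid half of (E), and its argument is that of [1].

**Lemma 1.** *If $(y,z)\ge0$ satisfies (1) and (2), then $y$ satisfies (5).*

*Proof.* Let $N\in\mathcal N(r,k)$, and let $S$ consist of $N$ and all nodes unreachable from $r$ in $G-N$. Then $k\in S$, and every arc entering $S$ has its head in $N$. Hence $y_k\le z(\delta^-(S))\le y(N)$. $\square$

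The converse holds if values may be raised at nodes with several entering arcs.

**Lemma 2.** *Let $y\in[0,1]^V$ satisfy (5). Then (1) and (2) have a solution $(\hat y,z)$ with entries in $[0,1]$ such that $\hat y\ge y$, and $\hat y_i=y_i$ at every node $i$ of in-degree one.*

*Proof.* Write $\rho(S)=z(\delta^-(S))$, and choose $z$ to minimize $z(A)$ subject to

$$0\le z_{ij}\le y_j\quad\forall (i,j)\in A,\qquad\qquad \rho(S)\ge y_k\quad\forall S\subseteq V,\ k\in S. \tag{6}$$

This compact system has the solution $z_{ij}=y_j$, because the heads of the arcs entering $S$ block every $k\in S$. So a minimizer exists. Put $\hat y_i=\rho(\{i\})$. Then (1) holds, and (6) gives $\hat y\ge y$, with equality at nodes of in-degree one.

Call $X\subseteq V$ *tight* if $\rho(X)=y_k$ for some $k\in X$. Every arc $a$ with $z_a>0$ enters some tight set $X_a$, since otherwise $z_a$ could be lowered. For tight $X$ and any $S\subseteq V$,

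$$\rho(S\cap X)\le\rho(S)+\rho(X)-\rho(S\cup X)\le\rho(S). \tag{7}$$

The first inequality is the submodularity of $\rho$, which holds arc by arc. The second holds because $\rho(S\cup X)\ge y_k=\rho(X)$.

Now let $i\in S\subseteq V$. Intersect $S$ in turn with the sets $X_a$, for all $a\in\delta^-(i)$ with $z_a>0$. The resulting set $S^*$ contains $i$ but none of the tails of these arcs. By (7),

$$\hat y_i\le\rho(S^*)\le\rho(S),$$

which is (2). Finally, if $\hat y_i>0$, then $i$ lies in a tight set $X$, and (2) gives $\hat y_i\le\rho(X)\le1$. $\square$

**Proposition 3.** *Let every node be reachable from $r$, and let the weights, terminals, non-negative costs and budget be arbitrary.*

*(a) $v_{LP}(SA_r)\le v_{LP}(CUT_r)$. Equality holds if $p_i\ge0$ and $c_i=0$ for every node $i$ of in-degree at least two.*

*(b) $\mathcal P_{LP}(CUT_r)$ is the projection of $\mathcal P_{LP}(SA'_r)$ onto the coordinates $(y_{i_2})_{i\in V}$. In particular,*

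$$v_{LP}(SA'_r)=v_{LP}(CUT_r).$$

*Proof.* (a) The inequality follows from Lemma 1. For the equality, let $y\in\mathcal P_{LP}(CUT_r)$ and take $(\hat y,z)$ from Lemma 2. Since $y\le\hat y\le1$, constraint (3) still holds. Values increase only at nodes with $p_i\ge0$ and $c_i=0$, so (4) still holds and $p^T\hat y\ge p^Ty$.

(b) In $G'$, the objective and constraints (3) and (4) involve only the nodes $i_2$, and there they agree with those of $G$. So only the connectivity constraints need checking.

If $N$ blocks $k$ in $G$, then $\{i_2\mid i\in N\}$ blocks $k_2$ in $G'$. By Lemma 1 applied to $G'$, the projection of any point of $\mathcal P_{LP}(SA'_r)$ therefore satisfies (5).

Conversely, let $y\in\mathcal P_{LP}(CUT_r)$ and put $y'_{i_1}=y'_{i_2}=y_i$. If $N'$ blocks $k_1$ or $k_2$ in $G'$, then the set $N$ of nodes with a copy in $N'$ blocks $k$ in $G$. Hence $y'(N')\ge y(N)\ge y_k$, so $y'$ satisfies (5) in $G'$. Each $i_2$ has in-degree one, so Lemma 2 applied to $G'$ gives a point of $\mathcal P_{LP}(SA'_r)$ that projects to $y$. $\square$

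Neither condition in (a) can be dropped, even at a single node. To see this, delete the arcs $(2,1)$ and $(4,5)$ from the example of Proposition 1. Nodes 2 and 4 each keep two internally disjoint paths from $r$, so the same $y$ satisfies (5). The inequality $y_2+y_4\le y_1+y_3+y_5$ still holds on $\mathcal P_{LP}(SA_r)$. Thus (E) fails, and the only violated condition is $p_3\ge0$. If we now set $p_3=0$, $c_3=2$ and $B=1$, with all other costs zero, the only violated condition is $c_3=0$. In that case $v_{LP}(SA_r)\le\frac12$ and $v_{LP}(CUT_r)\ge1$.

### 3.2 Facets of the RCS Polytope

In this section there are no terminals and no budget. Call $T\subseteq V$ *feasible* if each of its nodes can be reached from $r$ within $T\cup\{r\}$. The incidence vectors of feasible sets are the binary solutions of (5). Their convex hull $\mathcal P$ is the *rooted connected subgraph (RCS) polytope*. It is full-dimensional, because the $|V|+1$ initial segments of a breadth-first ordering of $V$ are feasible and give affinely independent vectors.

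Fix $k\in V$ and $N\in\mathcal N(r,k)$. Let $S_r\subseteq V$ be the set of nodes reachable from $r$ in $G-N$, and let $S_k=V\setminus(N\cup S_r)$. According to [1, Proposition 3], the inequality $y(N)\ge y_k$ defines a facet if $N$ is minimal and all of $S_k$ is reachable from $k$.

The undirected path $r,1,2,3$ with $k=3$ and $N=\{1\}$ meets these hypotheses. But $y_1\ge y_3$ is the sum of the valid inequalities $y_1\ge y_2$ and $y_2\ge y_3$, so it does not define a facet.

To state the correct condition, call a directed path an *$N$-path* if its first node lies in $N$ and no other node does. For $\ell\in S_k\setminus\{k\}$, define

- $I_\ell\subseteq N$ as the set of first nodes of $N$-paths ending in $\ell$;
- $J_\ell\subseteq N$ as the set of first nodes of $N$-paths ending in $k$ and avoiding $\ell$.

The condition below resembles the notion of a non-degenerate vertex in [2, Definition 4]. The sufficiency proof follows the indirect method used in [1].

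**Proposition 4.** *Let every node be reachable from $r$, and let $N\in\mathcal N(r,k)$. Then $y(N)\ge y_k$ defines a facet of $\mathcal P$ if and only if $N$ is minimal and $I_\ell\cap J_\ell\ne\emptyset$ for all $\ell\in S_k\setminus\{k\}$.*

*Proof.* *Necessity.* Since $\mathcal P$ is full-dimensional, a sum of two linearly independent valid inequalities does not define a facet. If $N\setminus\{i\}$ blocks $k$ for some $i\in N$, our inequality is the sum of $y(N\setminus\{i\})\ge y_k$ and $y_i\ge0$.

Next suppose that $I_\ell\cap J_\ell=\emptyset$. Every path from $r$ to a node of $S_k$ ends with an $N$-path. Hence $I_\ell$ blocks $\ell$, and $J_\ell\cup\{\ell\}$ blocks $k$. As $I_\ell\subseteq N\setminus J_\ell$, our inequality is the sum of the independent valid inequalities

$$y(N\setminus J_\ell)\ge y_\ell\qquad\text{and}\qquad y(J_\ell)+y_\ell\ge y_k .$$

*Sufficiency.* Suppose that $a^Ty=a_0$ holds on the face $F=\{y\in\mathcal P\mid y(N)=y_k\}$. Since $0\in F$, we have $a_0=0$. We identify node sets, with $r$ omitted, with their incidence vectors. By minimality, for each $i\in N$ there is an $(r,k)$ path $P_i$ that meets $N$ exactly in $i$. Its nodes strictly between $r$ and $i$ lie in $S_r$.

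For each $\ell\in V\setminus(N\cup\{k\})$ we find a set $T\ni\ell$ such that both $T$ and $T\setminus\{\ell\}$ lie in $F$.

- If $\ell\in S_r$, let $T$ be an $(r,\ell)$ path in $G-N$. Both sets are feasible and avoid $N\cup\{k\}$.
- If $\ell\in S_k\setminus\{k\}$, pick $i\in I_\ell\cap J_\ell$. Let $T$ be the union of the part of $P_i$ from $r$ to $i$, an $N$-path from $i$ to $k$ avoiding $\ell$, and an $N$-path from $i$ to $\ell$. Node $\ell$ occurs only as the last node of the third path. So both sets are feasible, contain $k$, and meet $N$ exactly in $i$.

It follows that $a_\ell=0$ for all these $\ell$. Then $P_i\in F$ gives $a_i=-a_k$ for every $i\in N$. Every equation valid on $F$ is therefore a multiple of $y(N)-y_k=0$, and $F$ is a facet. $\square$

**Conclusion.** On a given digraph, the arborescence relaxation is at least as strong as the node-separator relaxation and can be strictly stronger. The main theorem of [1] therefore cannot be proved as stated. It becomes true, for all weights, terminals and budgets, once the arborescence model is written on the node-split digraph.
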